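# Limits of (In)Finite Abstractions for a Class of Stochastic Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order abstractions of stochastic Lur'e systems are usually built on a controlled invariant subspace and then gridded. We determine how much other constructions can save. We assume that the Gaussian noise enters the arguments of the nonlinearities with full rank, that the nonlinearities are $C^2$ and curved almost everywhere, that the system is strongly observable, and that a quadratic contraction condition holds. In the first part, we give a formula for the least order of an exact abstraction among all piecewise Lipschitz models sharing the noise of the system. It is attained by a model that stores past arguments of the nonlinearities on a periodic schedule. This order always exceeds half the least order of the subspace construction, and the factor two is sharp. In the second part, we bound from below the size of every finite abstraction of precision $\varepsilon$, on a fixed, sufficiently long horizon and a bounded output region, under arbitrary measurable interfaces. For generic systems, gridding the least-order model is optimal up to a power of $\log(1/\varepsilon)$. For a generic system with 100 states, ten controls, one noise, one nonlinearity and no internal input, the subspace construction needs order 17, while the least order is 10.

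## 1. Introduction

Abstraction-based synthesis often proceeds in two stages. A subsystem is first replaced by a model of lower order $k$. That model is then replaced by a finite Markov decision process with about $\varepsilon^{-k}$ states, where $\varepsilon$ is the precision. The order reached in the first stage is thus the exponent of the final cost.

Lavaei, Soudjani and Zamani [1] develop this scheme for networks of stochastic systems with slope-restricted nonlinearities, also called Lur'e systems. Their reduced model shares the noise of the concrete system and is embedded in it by a linear map. Its simulation function has no constant error term, so the reduction is exact. Their conditions are sufficient. They leave open whether a nonlinear or switched model can have lower order, and whether some other finite model can be much smaller.

We answer the first question exactly and the second exactly in the exponent for generic systems. All results are under Assumptions 1 and 2 below: curved nonlinearities, full-rank excitation by the noise, strong observability and contraction.

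- **Least order.** Theorem 4.1 gives the least order $k_\star$ of an exact piecewise Lipschitz abstraction as a finite minimization over matrix ranks.
- **A sharp factor of two.** If $k_{\rm lin}$ is the best order available from [1] and $r$ is the rank of the noise, then $k_\star\le k_{\rm lin}\le 2k_\star-r$ (Theorem 4.2). The last inequality is attained.
- **A threshold.** For generic systems with fixed numbers of channels, the construction of [1] is optimal up to an additive constant if the controls do not outnumber the noises, internal inputs and nonlinearities together. Otherwise it loses a fixed fraction of the state dimension (Theorem 4.3).
- **Finite abstractions.** For generic systems, on a fixed long horizon and a large bounded output region, the least number of states is $\varepsilon^{-k_\star}$ up to logarithmic factors. Without genericity, the exponent is still at least $(k_{\rm lin}+r)/2$ (Theorem 5.2).

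The saving has a simple source. A linear embedding treats a signal $s$ and its image $\varphi(s)$ as two unrelated disturbances, whereas one coordinate storing $s$ represents both. However, two linear coordinates can also absorb older disturbances that the controller steers into their directions, and a stored sample cannot. Our formula describes this trade-off, and the lower bound shows that no other device lowers the order.

**Related literature.** The conditions of [1] descend from Girard and Pappas [2]. Versions for slope-restricted systems appear in [3, 4, 5]. Minimizing the dimension of the subspace is the classical dynamic cover problem [6, 7, 8]. Its solution by column selection, which is the identity $k_{\rm lin}=k(\emptyset)$ below, is not new. Nonlinear invariance equations are standard in moment matching [9, 10], and simulation-based hierarchical control of nonlinear systems is studied in [11]. To our knowledge, the least order over nonlinear abstractions and interfaces has not been determined for the class of [1].

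Lower bounds on finite abstractions are derived in [12] for autonomous deterministic systems. Here an interface actively reshapes the law of the state, possibly into a fractal measure. To handle this we prove a quantitative estimate for convolution with a curve. It is related to the theorem of Simon and Taylor [13], due to Wolff for circles, that adding a curved arc to a planar set raises its dimension by one, up to the maximum of two. Its proof uses the second-moment method familiar from Kaufman [14].

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm and $|\cdot|$ for cardinality or Lebesgue measure. For subspaces $V,\mathcal S$, put
$$[V:\mathcal S]:=\dim(V+\mathcal S)-\dim\mathcal S .$$
A map is *piecewise Lipschitz* if its domain is a countable union of Borel sets on each of which it is Lipschitz. This class is closed under composition and includes smooth maps, resets and quantizers.

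### 2.2. The class of systems

We consider
$$
\Sigma:\quad x(t+1)=Ax(t)+E\varphi(Fx(t))+B\nu(t)+Dw(t)+R\varsigma(t),\qquad y(t)=Cx(t).
\tag{2.1}
$$
Here $x\in\mathbb R^n$ is the state, $\nu\in\mathbb R^m$ the control and $w\in\mathbb R^p$ the internal input. The vectors $\varsigma(t)$ are independent standard Gaussians, $r:=\operatorname{rank}R<n$, and $\varphi(s)=[\varphi_1(s_1);\dots;\varphi_\mu(s_\mu)]$ with $\mu\ge1$.

**Assumption 1.**

(a) Each $\varphi_i$ is $C^2$, with $\varphi_i'$ taking values in a bounded interval $[a_i,b_i]$ and $\varphi_i''\ne0$ almost everywhere.

(b) $\operatorname{rank}FR=\mu$.

(c) The system $x^+=Ax+B\nu+Ev$, $y=Cx$ is strongly observable: if $y(0)=\dots=y(n-1)=0$ under some inputs $\nu,v$, then $x(0)=0$.

Part (c) holds whenever $C$ is injective. The nonlinear subsystems in the case study of [1] satisfy all three parts.

**Assumption 2.** There are $M\succ0$, $K$, $L_1$ and $\hat\kappa\in(0,1)$ such that $A_\Delta:=A+BK+(BL_1+E)\Delta F$ satisfies $A_\Delta^TMA_\Delta\preceq\hat\kappa M$ for every diagonal $\Delta$ with $\Delta_{ii}\in[a_i,b_i]$.

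This is the contraction property that the matrix inequality in [1, Section 5.1] is meant to supply. Our lower bounds do not use it.

By Assumption 1(b), we can choose linear coordinates $x=(z,\xi)\in\mathbb R^r\times\mathbb R^d$, $d:=n-r$, in which $\operatorname{im}R=\{\xi=0\}$ and $Fx=[z_1;\dots;z_\mu]$. Then
$$
z^+=f_z(x,\nu,w)+R_1\varsigma,\qquad \xi^+=A_0\xi+B_0\nu+G\,g(z,w),
\tag{2.2}
$$
where $R_1$ has rank $r$ and
$$
g(z,w):=[\gamma_1(z_1);\dots;\gamma_\mu(z_\mu);z_{\mu+1};\dots;z_r;w],\qquad \gamma_i(s):=[s;\varphi_i(s)].
$$
The matrix $G$ has $q:=r+p+\mu$ columns. We write $G_i$ for the two columns multiplying $\gamma_i$, and $\mathcal B:=\operatorname{im}B_0$.

## 3. Stochastic Pseudo-Simulation Functions

An abstraction $\widehat\Sigma$ is a system $\hat x^+=\hat f(\hat x,\hat\nu,\hat w,\varsigma)$, $\hat y=\hat h(\hat x)$, with Borel maps on a Borel state set $\hat X$. It is driven by the same noise as $\Sigma$. Its internal input ranges over $\mathbb R^p$, and $\hat\nu=0$ is admissible.

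Following [1], a Borel function $S(x,\hat x)\ge0$ is a *stochastic pseudo-simulation function* (SPSF) if, for a Borel interface $\nu=\nu(x,\hat x,\hat\nu,\hat w)$ and all states and inputs,
$$
\begin{gathered}
\alpha(\|Cx-\hat h(\hat x)\|)\le S(x,\hat x),\\
\mathbb E\,S(x^+,\hat x^+)\le\max\{\kappa(S(x,\hat x)),\ \rho_{\rm int}(\|w-\hat w\|),\ \rho_{\rm ext}(\|\hat\nu\|),\ \psi\}.
\end{gathered}
\tag{3.1}
$$
Here $\alpha,\kappa\in\mathcal K_\infty$, $\kappa(s)<s$ for $s>0$, $\rho_{\rm int},\rho_{\rm ext}\in\mathcal K_\infty\cup\{0\}$ and $\psi\ge0$.

**Definition 3.1.** $\widehat\Sigma$ is an *exact abstraction of order $k$* if $\hat X\subseteq\mathbb R^k$, the maps $\hat f,\hat h$ are piecewise Lipschitz, and there is an SPSF with $\psi=0$ that vanishes at some pair of states.

Some regularity is needed for the order to have meaning, since $\mathbb R^n$ and $\mathbb R$ are Borel isomorphic.

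The abstractions of [1, Section 5.1] use $S=(x-P\hat x)^TM(x-P\hat x)$ and the equations
$$
AP=P\hat A-BQ,\quad E=P\hat E-B(L_1-L_2),\quad D=P\hat D-BS_w,\quad R=P\hat R,
$$
with $\hat F=FP$ and $\hat C=CP$. (The third equation is printed there with $\hat B$, but the proof requires $B$.) They are solvable exactly when $\mathcal P:=\operatorname{im}P$ satisfies
$$
\operatorname{im}R\subseteq\mathcal P,\qquad A\mathcal P+\operatorname{im}[E\ \ D]\subseteq\mathcal P+\operatorname{im}B.
\tag{3.2}
$$
Let $k_{\rm lin}$ be the least dimension of such a subspace.

**Remark 3.2.** We let the interface read $\hat w$, as the interface constructed in [1] does. To forbid this, append the columns of $D$ to $R$ before forming (2.2), and set $S_w=0$. The proofs then treat $w$ as additional noise and are otherwise unchanged.

## 4. Infinite Abstractions of Least Order

### 4.1. Memory schedules

List the columns of the following matrices from left to right:
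$$
B_0,\ G,\ A_0B_0,\ A_0G,\ A_0^2B_0,\ A_0^2G,\ \dots
\tag{4.1}
$$
Those of $A_0^jB_0$ are the *control columns* of *age* $j$, and those of $A_0^jG$ are the *disturbance columns* of age $j$. The pair $A_0^jG_i$ is the *block* $(i,j)$.

Put $\ell:=d(d+1)$. A *pattern* is a set $I\subseteq\{1,\dots,\mu\}\times\{0,\dots,\ell-1\}$. At time $T$, the pair $(i,j)\in I$ will mean that the sample $z_i(T-1-j)$ is stored.

Delete the blocks in $I$ from (4.1). A remaining column is a *pivot* if it is not in the span of the remaining columns to its left. Let $\pi(I)$ be the number of disturbance pivots of age less than $\ell$, and set
$$
k(I):=r+|I|+\pi(I).
$$

Write $I\to I'$ if $(i,j+1)\in I'$ implies $(i,j)\in I$ for all $i$ and $j\ge0$. This says that a forgotten sample cannot be recalled. A *schedule* is a periodic sequence $(I_T)_{T\in\mathbb Z}$ with $I_T\to I_{T+1}$. Define
$$
k_\star:=\min_{\text{schedules}}\ \max_T k(I_T),\qquad k_-:=\min_I k(I).
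$$
The first minimum can be taken over the cycles of a finite graph. Clearly $k_-\le k_\star\le k(\emptyset)\le n$.

### 4.2. General setting

**Theorem 4.1.** *Under Assumption 1, every exact abstraction of $\Sigma$ has order at least $k_\star$. If Assumption 2 also holds, there is an exact abstraction of order $k_\star$, with an SPSF*
$$S(x,\hat x)=(x-\Theta(\hat x))^TM(x-\Theta(\hat x))$$
*for a piecewise Lipschitz map $\Theta$.*

**Theorem 4.2.** *Under Assumption 1(b), $k_{\rm lin}=k(\emptyset)$ and*
$$
k_-\le k_\star\le k_{\rm lin}\le 2k_--r .
$$

All proofs are in the Appendix.

In the construction, $\alpha$, $\kappa$ and $\rho_{\rm int}$ do not depend on the schedule. Lowering the order therefore leaves the gains in a small-gain condition unchanged, although $\rho_{\rm ext}$ may change. The second inequality in (3.1) holds for every noise value, without the expectation. This is useful for interconnection, because the composition proof in [1] bounds an expected maximum by a maximum of expectations, which is not valid in general. Nothing here uses that step.

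### 4.3. Systems in general position

We say that $\Sigma$ is *in general position* if every $d$ columns of (4.1) of age less than $\ell$ are linearly independent. Let $I^{(a)}$ consist of the first $a$ blocks of the list.

**Theorem 4.3.** *Fix $F,R$ satisfying Assumption 1(b), and the coordinates (2.2). General position holds for all $(A,B,D,E)$ outside a proper algebraic set, and it implies*
$$
k_\star=k_-=\min_{0\le a\le d}k(I^{(a)}).
$$
*Moreover, with error terms bounded in terms of $m,p,r,\mu$ alone,*
$$
k_{\rm lin}=\frac{q}{q+m}\,n+O(1),\qquad
k_\star=\begin{cases}\dfrac{q}{q+m}\,n+O(1),& m\le q,\\[2mm] \dfrac{q-\mu}{q+m-2\mu}\,n+O(1),& m>q.\end{cases}
$$

With one noise, one nonlinearity, no internal input and $m\ge3$, the two orders are $2n/(m+2)+O(1)$ and $n/m+O(1)$. Thus generic systems also approach the factor two.

## 5. Finite Abstractions of Least Size

To make the lower bound widely applicable, we require accuracy in only one experiment. In the *Gaussian test*, the initial states are deterministic, $\hat\nu\equiv0$, and the vectors $w(t)=\hat w(t)$ are independent standard Gaussians, independent of $\varsigma$. Put $\omega_t:=(w(t'),\varsigma(t'))_{t'<t}$. A control is *causal* if $\nu(t)$ is a Borel function of $(\omega_t,w(t))$. Every interface produces a causal control.

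**Definition 5.1.** Fix a horizon $T_d$, a probability $\beta\in(0,1)$ and a radius $\Lambda$. Let $\mathsf N(\varepsilon)$ be the least $|\hat X|$ of a finite abstraction for which some initial states and some causal control give, in the Gaussian test,
$$
\mathbb P\big\{\|y(t)-\hat y(t)\|\le\varepsilon\text{ and }\|y(t)\|\le\Lambda\text{ for all }0\le t\le T_d\big\}\ge\beta .
\tag{5.1}
$$

The abstraction need not come from a grid, a reduced model or a simulation function.

**Theorem 5.2.** *Let Assumption 1 hold. Fix $T_d\ge\ell+n$, $\beta\in(0,1)$ and a sufficiently large $\Lambda$. There is a constant $c$ such that, for all small $\varepsilon>0$,*
$$
\frac{\varepsilon^{-k_-}}{\log^{c}(1/\varepsilon)}\le\mathsf N(\varepsilon)\le c\,\varepsilon^{-k_\star}.
$$
*The upper bound is attained by gridding the model of Theorem 4.1. In general position, the two exponents coincide.*

## 6. Case Studies

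In each example, $y=x$, $r=\mu=1$, $p=0$ and $\varphi=\sin$. We identify a pattern with its set of ages.

### 6.1. Two delay lines

Let $z^+=\varsigma$ and $B=0$. Feed $z$ and $\sin z$ into two delay lines of length $h$, so that $n=2h+1$. The matrices $A_\Delta$ are strictly triangular, so Assumption 2 holds with a diagonal $M$.

Here $k(\emptyset)=2h+1$ and $k(\{0,\dots,h-1\})=h+1$. Theorem 4.2 gives $k_\star=k_-=h+1$, and its last inequality is an equality.

The factor two needs Assumption 1(b). If $\mu$ nonlinearities share the argument $z$ and each feeds its own line, then $k_{\rm lin}=(\mu+1)h+1$. Storing the past values of $z$ still gives order $h+1$.

### 6.2. A generic system with 100 states

Take $n=100$ and $m=10$, in general position and under Assumption 2. These conditions hold on a nonempty open set of systems. For $a=0,\dots,9$, the values of $k(I^{(a)})$ are
$$17,\ 16,\ 15,\ 14,\ 14,\ 14,\ 13,\ 12,\ 11,\ 10,$$
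and $k(I^{(a)})\ge1+a>10$ for larger $a$. Hence $k_{\rm lin}=17$ and $k_\star=10$. A uniform grid on the best subspace has on the order of $\varepsilon^{-17}$ states, while $\mathsf N(\varepsilon)=\varepsilon^{-10+o(1)}$.

### 6.3. Constant schedules are not enough

Let $h\ge4$ be even, $m=1$, $n=2h+3$ and $z^+=\varsigma$. Give $\mathbb R^d$ a basis $\mathbf e_0,\mathbf e_1,\mathbf a_j,\mathbf b_j$, $j\in\mathbb Z/h\mathbb Z$. Set $B_0=\mathbf e_0$ and $G=[\mathbf a_0\ \ \mathbf b_0]$, and let $2A_0$ act by
$$
\mathbf e_0\mapsto\mathbf e_1\mapsto\mathbf a_0+\mathbf b_1,\qquad \mathbf a_j\mapsto\mathbf a_{j+1},\qquad \mathbf b_j\mapsto\mathbf b_{j+1}.
$$
The system is a cascade with stable $A_0$, so Assumption 2 holds.

Only patterns with $|I|\le d$ matter. For these, the remaining columns span $\mathbb R^d$ by Lemma A.1(b). Thus $k(I)=n+|I|-\chi(I)$, where $\chi(I)$ counts the control pivots. The control column of age $j+2$ is a multiple of $\mathbf a_j+\mathbf b_{j+1}$.

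A constant schedule has $I=\{0,\dots,a-1\}$. This column is then not a pivot for $j\ge a$, so $\chi(I)\le a+2$ and $k(I)\ge2h+1$.

Now alternate between the even and the odd ages below $h$. For $0\le j\le h-2$, one of $\mathbf a_j,\mathbf b_{j+1}$ is deleted and occurs in no earlier remaining column. Hence $\chi\ge h+1$ in both phases, and $k_\star\le 3h/2+2<2h+1$. Storing every second sample beats every constant schedule, although the plant is time-invariant.

## 7. Discussion

Under Assumptions 1 and 2, the least order of an exact abstraction is determined by which past arguments of the nonlinearities are remembered. The order obtained in [1] can be almost halved and never halved. For generic systems, the same number is the optimal exponent of finite abstractions.

When $k_-<k_\star$, Theorem 5.2 only places that exponent between the two values. We have not treated piecewise affine nonlinearities, noise that reaches them with a delay, or the complexity of computing $k_\star$ outside general position.

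## Appendix

### A.1. Preliminaries

Fix a pattern $I$. Let $\mathcal G_j$ be the span of the columns of $G$ other than the $G_i$ with $(i,j)\in I$. Let $\mathcal C_j$ be the span of the remaining columns of (4.1) of age less than $j$, and let $\pi_j$ count the disturbance pivots of age $j$. Put
$$\mathcal S_j=\mathcal S_j(I):=\{\xi:A_0^j\xi\in\mathcal C_j\},$$
so that $\mathcal S_0=\{0\}$.

**Lemma A.1.** *(a) For every subspace $V$ and every $j\ge0$,*
$$[A_0V+\mathcal G_j:\mathcal S_j+\mathcal B]=\pi_j+[V:\mathcal S_{j+1}].$$
*(b) If $|I|\le d$, some $d$ consecutive ages below $\ell$ contain no deleted block, and $\pi_j=0$ for $j\ge\ell$.*

*Proof.* (a) The left side equals $[\mathcal G_j:\mathcal S_j+\mathcal B]+[A_0V:\mathcal S_j+\mathcal B+\mathcal G_j]$. The first term is $\pi_j$, because $A_0^j$ induces an injection $\mathbb R^d/\mathcal S_j\to\mathbb R^d/\mathcal C_j$. The second is $[V:\mathcal S_{j+1}]$, because $\mathcal S_{j+1}$ is the preimage of $\mathcal S_j+\mathcal B+\mathcal G_j$ under $A_0$.

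(b) One of $d+1$ disjoint windows of length $d$ misses $I$. By the Cayley–Hamilton theorem, its columns span all later columns. ∎

Both lower bounds use two facts about the Gaussian test under a causal control. For $t\ge1$, let $\mathcal F_t$ be generated by $(\omega_{t-1},w(t-1))$.

**(G1)** The vectors $\xi(t)$ and $z(t)-R_1\varsigma(t-1)$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $(z(t),w(t))$ is therefore Gaussian with a fixed nonsingular covariance. Each of its coordinates, given $\mathcal F_t$ and any of the others, has a density bounded by a constant $c_0$.

**(G2)** Regard $\varphi(Fx)$ as a free input. By Assumption 1(c) and linearity, $x(T)$ is a fixed linear function of $y,w,\varsigma$ at the times $T,\dots,T+n-1$. Substituting $\hat y$ for $y$ gives a map $\Phi$ with
$$
\|x(T)-\Phi(\hat x(T),\omega^+)\|\le c\max_{T\le t<T+n}\|y(t)-\hat y(t)\|.
\tag{A.1}
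$$
Here $\omega^+:=(w(t),\varsigma(t))_{T\le t<T+n}$ is independent of $\omega_T$.

### A.2. Proof of Theorem 4.1: construction

Fix an optimal schedule, with period $\tau$. Since $k_\star\le n$, we have $|I_T|\le d$.

*Step 1: one feedback for all terminal times.* For $t\le T$, put $\mathcal S(t,T):=\mathcal S_{T-t}(I_T)$. Since $I_T\to I_{T+1}$, the matrix $A_0$ takes columns remaining for $I_T$ to columns remaining for $I_{T+1}$. Hence $\mathcal S(t,T)\subseteq\mathcal S(t,T+1)$.

For fixed $t$, choose a basis of $\mathbb R^d$ adapted to the increasing chain $\mathcal S(t,T)+\mathcal B$, $T\ge t$. Send a basis vector that first appears at index $T$ to a vector of $\mathcal S(t,T)$ congruent to it modulo $\mathcal B$, and fix all other basis vectors. This defines a linear map $\Gamma_t=\mathrm{Id}+B_0H_t$ with
$$
\Gamma_t(\mathcal S(t,T)+\mathcal B)\subseteq\mathcal S(t,T)\qquad\text{for all }T\ge t.
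\tag{A.2}
$$
We make these choices $\tau$-periodic.

*Step 2: the linear coordinates.* Define the impulse responses
$$\Psi(T,0):=\Gamma_TG,\qquad \Psi(T+1,j+1):=\Gamma_{T+1}A_0\Psi(T,j),$$
and let $\Psi_i(T,j)$ be the two columns coming from $G_i$. Let $\mathcal V_T$ be spanned by all columns of the $\Psi(T,j)$, $j\ge0$, except the $\Psi_i(T,j)$ with $(i,j)\in I_T$. These spaces are periodic, and $\Gamma_{T+1}A_0\mathcal V_T\subseteq\mathcal V_{T+1}$.

Use the notation of A.1 for $I_T$. For large $J$, set $V_J:=\{0\}$ and $V_j:=\Gamma_{T-j}(A_0V_{j+1}+\mathcal G_j)$ for $0\le j<J$. Then $V_0=\mathcal V_T$. By (A.2) and Lemma A.1(a),
$$
[V_j:\mathcal S_j]\le[A_0V_{j+1}+\mathcal G_j:\mathcal S_j+\mathcal B]=\pi_j+[V_{j+1}:\mathcal S_{j+1}].
$$
Summing and using Lemma A.1(b) gives $\dim\mathcal V_T\le\pi(I_T)$.

*Step 3: the abstraction.* Its state consists of the phase $T\bmod\tau$ and a vector $(\hat z,s,v)\in\mathbb R^r\times\mathbb R^{I_T}\times\mathcal V_T$. Set
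$$
\Theta(\hat x):=(\hat z,\hat\xi),\qquad \hat\xi:=v+\sum_{(i,j)\in I_T}\Psi_i(T,j)\gamma_i(s_{ij}),\qquad u:=H_{T+1}\big(A_0\hat\xi+Gg(\hat z,\hat w)\big).
$$
Let $(\hat z^+,\hat\xi^+)$ be the successor of $\Theta(\hat x)$ under (2.2) with inputs $u,\hat w,\varsigma$. Then
$$
\hat\xi^+=\Gamma_{T+1}A_0v+\sum_{(i,j)\in I_T}\Psi_i(T+1,j+1)\gamma_i(s_{ij})+\Psi(T+1,0)g(\hat z,\hat w).
$$
For the indices in $I_{T+1}$, put $s^+_{i0}:=\hat z_i$ and $s^+_{i,j+1}:=s_{ij}$. This is possible because $I_T\to I_{T+1}$. Put
$$v^+:=\hat\xi^+-\sum_{(i,j)\in I_{T+1}}\Psi_i(T+1,j)\gamma_i(s_{ij}^+).$$
Every term left after this subtraction lies in $\mathcal V_{T+1}$. This defines $\hat f$ for $\hat\nu=0$, with $\Theta(\hat x^+)=(\hat z^+,\hat\xi^+)$.

As in [1], add an arbitrary linear term $\hat B\hat\nu$ to the new continuous coordinates, and let $\hat h:=C\Theta$. In each phase, $\hat f$ and $\Theta$ are Lipschitz and the dimension is at most $k(I_T)\le k_\star$. Cutting the phases into unit cubes and translating these to disjoint positions realizes $\hat X$ in $\mathbb R^{k_\star}$, with piecewise Lipschitz maps.

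*Step 4: the SPSF.* Put $e:=x-\Theta(\hat x)$ and use the interface
$$\nu:=u+Ke+L_1\big(\varphi(Fx)-\varphi(F\Theta(\hat x))\big).$$
By the mean value theorem, $e^+=A_\Delta e+D(w-\hat w)+e'$ for an admissible $\Delta$, where $\|e'\|\le c\|\hat\nu\|$ because $\Theta$ is Lipschitz. Thus, for every $\varsigma$,
$$
\sqrt{S^+}\le\sqrt{\hat\kappa S}+c_1\|w-\hat w\|+c_2\|\hat\nu\|,
$$
with $c_1$ depending only on $M$ and $D$. For $\sqrt{\hat\kappa}<\theta<1$, this gives
$$
S^+\le\max\Big\{\frac{\hat\kappa}{\theta^2}S,\ \frac{4c_1^2}{(1-\theta)^2}\|w-\hat w\|^2,\ \frac{4c_2^2}{(1-\theta)^2}\|\hat\nu\|^2\Big\}.
$$
Finally, $y-\hat y=Ce$ gives a quadratic $\alpha$, and $S(\Theta(\hat x),\hat x)=0$. ∎

### A.3. Proof of Theorem 4.1: lower bound

A piecewise Lipschitz map $f$ on a Euclidean space has an approximate differential $\mathrm df$ almost everywhere: extend each piece to a Lipschitz map and apply Rademacher's theorem [15]. Up to null sets, $\mathrm df$ depends only on the almost-everywhere class of $f$. It obeys the chain rule for $C^1$ outer maps. If $f$ depends only on some of the variables, so does $\mathrm df$, and it vanishes in the other directions.

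For piecewise Lipschitz $f$ and $f'$, we also have
$$
\ker\mathrm df\subseteq\ker\mathrm d(f'\circ f)\quad\text{almost everywhere.}
\tag{A.3}
$$
Indeed, on each of countably many pieces, the increments of $f'\circ f$ are bounded by a constant times those of $f$. This bound passes to the differentials at density points.

*Step 1: linearization.* Run the Gaussian test on an exact abstraction of order $k$, starting at a zero of $S$. By (3.1), $S$ stays zero, so $y=\hat y$ almost surely. By (A.1) and Fubini's theorem, we can freeze $\omega^+$ and write $x(T)$ almost surely as a piecewise Lipschitz function of $\hat x(T)$. The latter is piecewise Lipschitz in $\omega_T$.

Fix $T>\ell$ and take differentials with respect to $\omega_T$. By (A.3), $\mathrm dx(T)$ vanishes on $\mathcal N_T:=\ker\mathrm d\hat x(T)$. Writing $g(t):=g(z(t),w(t))$, equation (2.2) gives
$$
\mathrm d\xi(t+1)\equiv A_0\,\mathrm d\xi(t)+G\,\mathrm dg(t)\pmod{\mathcal B}.
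\tag{A.4}
$$

For a fixed pattern $I$, let $\mathcal U(I)$ be the common kernel of $\mathrm dz(T)$ and the $\mathrm dz_i(T-1-j)$, $(i,j)\in I$. Put $V_j:=\mathrm d\xi(T-j)\,\mathcal U(I)$ for $0\le j\le\ell$.

By (G1) and the surjectivity of $R_1$, any variation of the variables generating $\mathcal F_t$ extends to one with arbitrarily prescribed $\mathrm dz(t')$ and $\mathrm dw(t')$, $t'\ge t$. Hence $\mathcal U(I)$ has codimension $r+|I|$. For the same reason, when $j<\ell$ and $t=T-1-j$, the space $V_{j+1}$ is $\mathcal F_t$-measurable and
$$
V_j+\mathcal B=A_0V_{j+1}+\mathcal G_{\rm lin}+\sum_{i:(i,j)\notin I}\mathbb R\,\mathbf t_i+\mathcal B .
\tag{A.5}
$$
Here $\mathbf t_i:=G_i[1;\varphi_i'(z_i(t))]$, and $\mathcal G_{\rm lin}$ is spanned by the columns of $G$ outside $G_1,\dots,G_\mu$.

*Step 2: curvature.* For $(i,j)\notin I$, let $W$ be the sum of $\mathcal S_j$ and the right side of (A.5), with the term $\mathbb R\mathbf t_i$ omitted. It is determined by $\mathcal F_t$ and the coordinates of $z(t)$ other than $z_i(t)$.

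If $\operatorname{im}G_i\not\subseteq W$, at most one number $\delta$ satisfies $G_i[1;\delta]\in W$. Each level set of $\varphi_i'$ is null, since its points with $\varphi_i''\neq0$ are isolated. By (G1), almost surely,
$$
\mathbf t_i\in W\ \Longrightarrow\ \operatorname{im}G_i\subseteq W .
\tag{A.6}
$$
There are countably many choices of $T,I,i,j$. Fix a sample path on which all the almost-sure statements of this proof hold for all of them.

*Step 3: what the abstraction remembers.* On this path, define
$$
I_T:=\{(i,j):\ j<\ell\text{ and }\mathrm dz_i(T-1-j)\text{ vanishes on }\mathcal N_T\}.
$$
Apply the above with $I=I_T$. Then $\mathcal N_T\subseteq\mathcal U(I_T)$.

Let $j<\ell$, $(i,j)\notin I_T$ and $t=T-1-j$. Choose $\mathbf v\in\mathcal N_T$ with $\mathrm dz_i(t)\mathbf v\ne0$. We have $\mathrm d\xi(T)\mathbf v=0$, and $\mathbf v$ does not vary the samples in $I_T$. Iterating (A.4) therefore gives $A_0^j\,\mathrm d\xi(t+1)\mathbf v\in\mathcal C_j$, that is, $\mathrm d\xi(t+1)\mathbf v\in\mathcal S_j$. One more application of (A.4) yields $\mathbf t_i\in W$.

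By (A.6) and (A.5), $\operatorname{im}G_i\subseteq V_j+\mathcal S_j+\mathcal B$. This holds for every undeleted block of age $j$, so
$$A_0V_{j+1}+\mathcal G_j\subseteq V_j+\mathcal S_j+\mathcal B.$$
Lemma A.1(a) now gives $[V_j:\mathcal S_j]\ge\pi_j+[V_{j+1}:\mathcal S_{j+1}]$, and hence $\dim V_0\ge\pi(I_T)$. Since $\mathrm d\xi(T)$ vanishes on $\mathcal N_T$,
$$
k\ge\operatorname{codim}\mathcal N_T\ge\operatorname{codim}\mathcal U(I_T)+\dim V_0\ge k(I_T).
$$

*Step 4: forgetting is irreversible.* The state $\hat x(T+1)$ is a piecewise Lipschitz function of $(\hat x(T),w(T),\varsigma(T))$. By (A.3), each vector of $\mathcal N_T$, extended by zero, lies in $\mathcal N_{T+1}$. Thus $I_T\to I_{T+1}$. Some pattern occurs twice, and repeating the segment between its occurrences gives a schedule whose costs are all at most $k$. Hence $k\ge k_\star$. ∎

### A.4. Proof of Theorem 4.2

The solutions of (3.2) are the spaces $\mathbb R^r\times V$ with $A_0V+\operatorname{im}G\subseteq V+\mathcal B$. For such a $V$, Lemma A.1(a) with $I=\emptyset$ gives $[V:\mathcal S_j]\ge\pi_j+[V:\mathcal S_{j+1}]$, so $\dim V\ge\pi(\emptyset)$. Steps 1 and 2 of A.2, applied to the empty schedule with period one, give a solution with $\dim V\le\pi(\emptyset)$. Thus $k_{\rm lin}=k(\emptyset)$.

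Restoring deleted columns cannot turn another column into a pivot. Hence $\pi(\emptyset)\le\pi(I)+2|I|$, and $k(\emptyset)\le2k(I)-r$ for every $I$. ∎

### A.5. Proof of Theorem 4.3

General position is the nonvanishing of finitely many polynomials in the free entries of $(A_0,B_0,G)$. It suffices to give one example. Take $A_0=\operatorname{diag}(i^{m+q})_{i\le d}$, and let the $l$-th column of $[B_0\ \ G]$ be $(i^l)_{i\le d}$. Any $d$ columns of (4.1) form a generalized Vandermonde matrix, which is nonsingular by Descartes' rule of signs.

A pattern with $|I|>d$ has $k(I)>n$ and is not optimal. If $|I|=a\le d$, Lemma A.1(b) and general position show that the pivots are the first $d$ remaining columns. Then $k(I)=n+a-\chi(I)$, where $\chi(I)$ counts the control pivots.

Deleting the first $a$ blocks moves every control column as far left as possible, and so maximizes $\chi$. Since $I^{(a)}\to I^{(a)}$, the formula for $k_\star=k_-$ follows.

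Let $a$ be zero or a minimizer, and let $J$ be the age of the last pivot. All deleted blocks precede that pivot, since otherwise restoring one would lower the cost. Hence
$$
d=(m+q)J-2a+O(1),\qquad k(I^{(a)})=qJ-a+O(1),\qquad a\le\mu(J+1).
$$
Eliminating $J$ gives
$$
k(I^{(a)})=\frac{qd+(q-m)a}{q+m}+O(1).
$$
This proves the claims for $k_{\rm lin}$ and for $m\le q$.

For $m>q$, the same relations give $a\le\mu d/(q+m-2\mu)+O(1)$, which yields the stated lower bound on $k_\star$. For the upper bound, delete all blocks of age below $J_0:=\lceil d/(q+m-2\mu)\rceil$. All pivots then have age below $J_0$, and the cost is at most $r+(q-\mu)J_0$. ∎

### A.6. Proof of Theorem 5.2

For the lower bound, we may assume that $1/\varepsilon$ is a power of two. We write $\lesssim$ and $\asymp$ for bounds whose constants are independent of $\varepsilon$, the abstraction, the initial states, the control and the convex bodies below.

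Let $\mathcal J$ be a compact interval of length at most one, and let $\Pi$ be a fixed $n\times b$ matrix. We consider two cases:

(i) $b=1$, $\gamma(s)=s$ and $\mathcal R=\{1\}$;

(ii) $b=2$, $\gamma=\gamma_i$ with $\varphi_i''\ne0$ on $\mathcal J$, and $\mathcal R=\{1,\frac12,\dots,\varepsilon\}$.

For an origin-symmetric convex body $Z\supseteq[-\varepsilon,\varepsilon]^n$, put $Z_\rho:=Z+\rho\,\Pi[-1,1]^b$. We use the standard fact that a fixed dilate of such a body is covered by boundedly many of its translates.

**Lemma A.2.** *Let $Y$ be a random vector, and let $\zeta$ have conditional density at most $c_0$ given $Y$. Let $\mathcal E$ be an event on which $\zeta\in\mathcal J$. Suppose that a union $\Omega$ of $N$ translates of $Z$ satisfies*
$$\mathbb P(\mathcal E,\ Y+\Pi\gamma(\zeta)\in\Omega)\ge\eta>0.$$
*Then there are $\rho\in\mathcal R$ and a union $\Omega'$ of $N'$ translates of $Z_\rho$ such that*
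$$
\mathbb P(\mathcal E,\ Y\in\Omega')\ge\frac{\eta}{2|\mathcal R|},\qquad N'\lesssim\frac{|\mathcal R|}{\eta^2}\,\rho\,\frac{|Z|}{|Z_\rho|}\,N .
$$

*Proof.* Let $L\ge2$ be a Lipschitz constant of $\gamma$. We first show that, for every $h\in\mathbb R^n$,
$$
\big|\{(s,s')\in\mathcal J^2:\ h+\Pi(\gamma(s)-\gamma(s'))\in2Z\}\big|\lesssim\sum_{\rho\in\mathcal R}\rho\,\frac{|Z|}{|Z_\rho|}\,\mathbf 1\{h\in LZ_\rho\}.
\tag{A.7}
$$

Put $Q_\rho:=\{v\in\mathbb R^b:\|v\|\le L\rho,\ h+\Pi v\in2Z\}$. Suppose it contains a point $v_1$, so that $h\in LZ_\rho$. For each $y\in Z_\rho$, choose $v_0$ with $\|v_0\|\le\rho$ and $y-\Pi v_0\in Z$. Every $v'\in v_0-v_1+Q_\rho$ satisfies $\|v'\|\le3L\rho$ and $y-\Pi v'\in5Z$. Fubini's theorem gives the Rogers–Shephard type bound
$$
|Z_\rho|\,|Q_\rho|\le(6L\rho)^b\,|5Z|.
\tag{A.8}
$$
This proves (A.7) in case (i).

In case (ii), $\varphi_i'$ is strictly monotone on $\mathcal J$. The map $(s,s')\mapsto\gamma(s)-\gamma(s')$ is therefore injective off the diagonal, with Jacobian $|\varphi_i'(s)-\varphi_i'(s')|\gtrsim|s-s'|$. The pairs with $\rho/2<|s-s'|\le\rho$ contribute $\lesssim|Q_\rho|/\rho$, to which (A.8) applies. The pairs with $|s-s'|\le\varepsilon/2$ contribute at most $\varepsilon$, and only if $Q_\varepsilon\ne\emptyset$. Since $|Z_\varepsilon|\lesssim|Z|$, (A.7) follows.

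Let $\mathsf m$ be the law of $Y$. For $\vartheta>0$, define the heavy sets
$$\mathcal H_\rho:=\{y:\mathsf m(y+LZ_\rho)>\vartheta|Z_\rho|/\rho\}.$$
A maximal disjoint family of sets $y+LZ_\rho$ with $y\in\mathcal H_\rho$ has at most $\rho/(\vartheta|Z_\rho|)$ members, and their doubles cover $\mathcal H_\rho$. So $\mathcal H_\rho$ is covered by $\lesssim\rho/(\vartheta|Z_\rho|)$ translates of $Z_\rho$.

Let $\mathsf m_0$ be the restriction of $\mathsf m$ to the complement of all heavy sets. Let $\mathsf m_1$ be the image of $\mathsf m_0\times\mathrm{Leb}|_{\mathcal J}$ under $(y,s)\mapsto y+\Pi\gamma(s)$. Split $\Omega$ into $N$ disjoint parts, each in a translate of $Z$. The Cauchy–Schwarz inequality and (A.7) give
$$
\mathsf m_1(\Omega)^2\le N\,(\mathsf m_1\times\mathsf m_1)\{(y,y'):y-y'\in2Z\}\lesssim N|Z|\,|\mathcal R|\,\vartheta .
$$
Choose $\vartheta$ to be a small constant times $\eta^2/(N|Z||\mathcal R|)$, so that $c_0\mathsf m_1(\Omega)\le\eta/2$. Then $\mathbb P(\mathcal E,\ Y\in\bigcup_\rho\mathcal H_\rho)\ge\eta/2$, and one of the heavy sets gives the conclusion. ∎

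We now prove the lower bound. Let $\widehat\Sigma$ satisfy (5.1), and put $T:=\ell+1$.

*Step 1: a small cover of the state.* With probability at least $\beta/2$, the event in (5.1) occurs and $w,\varsigma$ are bounded by a constant up to time $T_d$. By (G2), the states $x(0),\dots,x(T)$ are then bounded, and the left side of (A.1) is $\lesssim\varepsilon$.

Freeze $\omega^+$ by Fubini's theorem. We obtain a deterministic union $\Omega$ of $\lesssim|\hat X|$ translates of $[-\varepsilon,\varepsilon]^n$ with the following property. With probability at least $\beta/2$, we have $x(T)\in\Omega$, while $x(0),\dots,x(T)$ and $w(0),\dots,w(T-1)$ are bounded.

Up to a set of arbitrarily small measure, a bounded interval is covered by finitely many compact intervals of length at most one on which $\varphi_i''\ne0$. By (G1) and the pigeonhole principle, there is an event $\mathcal E$ with $\mathbb P(\mathcal E,\ x(T)\in\Omega)\gtrsim1$ on which:

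- the bounds just stated hold;
- each coordinate of $z(1),\dots,z(T)$ and $w(1),\dots,w(T-1)$ lies in a prescribed interval of length at most one;
- $\varphi_i''\ne0$ on the intervals prescribed for $z_i$, $i\le\mu$.

These intervals come from a fixed finite family. By (2.2), $B_0\nu(t)$ is bounded on $\mathcal E$ for $t<T$. So is the least-norm solution $u(t)$ of $B_0u(t)=B_0\nu(t)$.

*Step 2: removing one term at a time.* We have $x(T)=(z(T),\xi(T))$ and
$$
\xi(T)=A_0^\ell\xi(1)+\sum_{j<\ell}A_0^j\big(B_0u(T-1-j)+Gg(T-1-j)\big).
$$
View the columns of age less than $\ell$ as vectors in $\mathbb R^n$, and put the $r$ coordinate vectors of $z$ in front of them. Remove the corresponding terms from $x(T)$ in this order, treating each block as one term. We maintain a body $Z$, initially $[-\varepsilon,\varepsilon]^n$, and a union of its translates that contains the remainder on part of $\mathcal E$.

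For a control column $\mathbf c$, the coefficient is bounded on $\mathcal E$. Replace $Z$ by $Z+[-\mathbf c,\mathbf c]$. The number of translates grows by at most a constant factor, and no probability is lost.

Every other term depends on one coordinate of $(z(t),w(t))$. The controls at times $t$ and later have already been removed. The remainder is therefore determined by $\mathcal F_t$ and the other coordinates. By (G1), Lemma A.2 applies, and we replace $Z$ by the resulting $Z_\rho$.

The number of steps is fixed and $|\mathcal R|\lesssim\log(1/\varepsilon)$, so all probabilities stay above a negative power of $\log(1/\varepsilon)$. In particular, at least one translate remains at the end. Multiplying the estimates gives
$$
|\hat X|\,\log^{c}(1/\varepsilon)\gtrsim\prod_{\text{non-control steps}}\frac1\rho\cdot\frac{|Z_{\rm after}|}{|Z_{\rm before}|}.
\tag{A.9}
$$

*Step 3: the exponent is an average of pattern costs.* Write the scale chosen for column $\mathbf c$ as $\varepsilon^{\theta_{\mathbf c}}$. Then $\theta_{\mathbf c}\in[0,1]$ is the same for both columns of a block, and zero outside the blocks. Each body above has the form
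$$Z=[-\varepsilon,\varepsilon]^n+\sum_{\mathbf c}\varepsilon^{\theta_{\mathbf c}}[-\mathbf c,\mathbf c],$$
with the sum over an initial segment of the list.

The volume of a sum of segments $[-\mathbf v,\mathbf v]$ is $2^n$ times the sum of the absolute determinants of all $n$-element subfamilies of the generators [16]. Hence
$$
|Z|\asymp\varepsilon^n\max_{\mathcal I}\prod_{\mathbf c\in\mathcal I}\varepsilon^{-(1-\theta_{\mathbf c})},
$$
where $\mathcal I$ ranges over the independent subfamilies of the segment. Now
$$\sum_{\mathbf c\in\mathcal I}(1-\theta_{\mathbf c})=\int_0^1|\{\mathbf c\in\mathcal I:\theta_{\mathbf c}\le\theta\}|\,\mathrm d\theta.$$
The greedy choice, in order of increasing $\theta_{\mathbf c}$, maximizes the integrand for all $\theta$ at once. Therefore
$$
|Z|\asymp\varepsilon^{\,n-\int_0^1\operatorname{rk}(\theta)\,\mathrm d\theta},
$$
where $\operatorname{rk}(\theta)$ is the rank of the columns in the segment with $\theta_{\mathbf c}\le\theta$.

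Let $I_\theta$ be the pattern of blocks with $\theta_{\mathbf c}>\theta$. For fixed $\theta$, the rank increments over the non-control steps sum to $r+\pi(I_\theta)$. Also $\prod\rho^{-1}=\varepsilon^{-\int_0^1|I_\theta|\,\mathrm d\theta}$. The right side of (A.9) is thus comparable to
$$
\varepsilon^{-\int_0^1k(I_\theta)\,\mathrm d\theta}\ \ge\ \varepsilon^{-k_-}.
$$
This proves the lower bound.

*Upper bound.* Steps 1–3 of A.2 do not use Assumption 2. Start that model at a fixed state, start $\Sigma$ at $\Theta(\hat x(0))$, and apply the causal control $u$ defined there. Then $x(t)=\Theta(\hat x(t))$ for all $t$.

Choose a bound on $w,\varsigma$ that holds up to time $T_d$ with probability at least $\beta$. On this event, the continuous abstract coordinates stay in a fixed box, and $\|y(t)\|\le\Lambda$ if $\Lambda$ is large.

In each phase, enlarge the box by one and round every update to a grid of mesh $\delta$ in it. This gives $O(\delta^{-k_\star})$ states. The maps are Lipschitz and the horizon is fixed, so by induction the rounded trajectory and its output stay within $O(\delta)$ of the exact ones. Taking $\delta$ to be a small multiple of $\varepsilon$ gives (5.1). ∎
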